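# A direct proof of Dickinson's characterisation of the interior of the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson showed that the interior of the completely positive cone consists of the matrices $AA^T$ in which $A$ is entrywise nonnegative, has full row rank and has a strictly positive column. He also showed that all the columns can be taken strictly positive. We prove both statements, together with the earlier characterisation of Dür and Still, from two explicit factorisations. The proof uses no copositive matrices, duality, separation theorems or extreme rays.

**Key words.** Completely positive matrices, Cones of matrices, Positive factorisations.

**AMS subject classifications.** 15A23, 15B48.

## 1. Introduction

A number of hard quadratic and combinatorial problems can be written as linear problems over the completely positive cone [2]. Strict feasibility in such problems is a question about the interior of this cone, so it is useful to be able to recognise an interior point from a factorisation.

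A real symmetric matrix is *completely positive* if it equals $BB^T$ for some entrywise nonnegative matrix $B$. We fix the order $n\ge 1$ and use the following notation.

- $A\ge 0$ and $A>0$ are entrywise inequalities, for vectors as well as matrices.
- $\mathcal S$ is the space of real symmetric $n\times n$ matrices, in which all interiors are taken.
- $P\succeq 0$ and $P\succ 0$ mean that $P\in\mathcal S$ is positive semidefinite and positive definite, respectively.
- $I$ and $J$ are the identity matrix and the all-ones matrix in $\mathcal S$.
- $\mathcal C^*:=\{BB^T\mid B\ge 0\}\subseteq\mathcal S$ is the completely positive cone.

Factors have $n$ rows and any finite number of columns, and the second block of a partitioned factor may be empty. By definition, $\mathcal C^*$ is closed under sums and nonnegative multiples.

Three sets are known to equal $\operatorname{int}(\mathcal C^*)$:

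$$
\begin{aligned}
\mathcal M_1&:=\{AA^T\mid A>0,\ \operatorname{rank}A=n\},\\
\mathcal M_2&:=\{AA^T\mid A=[A_1|A_2],\ A_1>0 \text{ square and nonsingular},\ A_2\ge 0\},\\
\mathcal M_3&:=\{AA^T\mid A=[a|B],\ a\in\mathbb R^n,\ a>0,\ B\ge 0,\ \operatorname{rank}A=n\}.
\end{aligned}
$$

The characterisation by $\mathcal M_2$ is due to Dür and Still [5]. The one by $\mathcal M_3$ is the main result of Dickinson [4, Theorem 3.5], who also obtained the one by $\mathcal M_1$ [4, Theorem 3.8].

In [4], the inclusion $\mathcal M_3\subseteq\operatorname{int}(\mathcal C^*)$ is proved by contradiction. Duality attaches a nonzero copositive matrix to a supposed boundary point. A lemma of Diananda [3] shows that this matrix is positive semidefinite, and the rank condition then forces it to vanish. The opposite inclusion is taken from [5]. The result for $\mathcal M_1$ uses in addition the extreme rays of $\mathcal C^*$, the Krein–Milman theorem and a separating hyperplane.

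Our contribution is a proof that works directly with factorisations. For a matrix in $\mathcal M_3$ we factorise every nearby matrix, and for an interior point we write down a positive factor. Beyond the continuity of matrix operations, we need only two facts: a positive semidefinite matrix of order $n$ is a sum of $n$ terms $vv^T$, and the positive definite matrices form an open subset of $\mathcal S$.

The ingredients have precedents, although none of the following results is used in the proof.

- Lemma 2.1 is a primal counterpart of Diananda's lemma, whose proof in [4] also moves a positive vector slightly in an arbitrary direction. A two-sided version of that argument appears in [6, proof of Lemma 2.3].
- A row-sum criterion of So and Xu [8, Theorem 2.5], proved by an orthogonal transformation, already implies that positive semidefinite matrices close to $aa^T$ are completely positive when $a>0$.
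- Subtracting a small multiple of a fixed matrix from an interior point is a standard step; see Zhou and Fan [9, Lemmas 2.1 and 6.1].
- Shaked-Monderer et al. [7, Proposition 4.2] multiply a nonnegative factor by a positive matrix near $I$, built from a Perron vector, to obtain a positive factor of a nearby matrix; see also [1]. Theorem 3.2 adapts this device.

## 2. Semidefinite perturbations of a rank-one matrix

The parallelogram identity

$$
(a+v)(a+v)^T+(a-v)(a-v)^T=2aa^T+2vv^T
$$

lets a positive vector $a$ absorb a small vector $v$ with entries of any sign. Averaging it gives the only lemma that we need.

**Lemma 2.1.** *Let $a\in\mathbb R^n$ with $a\ge0$, and let $P\succeq 0$ satisfy $nP_{ii}\le a_i^2$ for all $i$. Then $aa^T+P\in\mathcal C^*$.*

*Proof.* Write $nP=\sum_{j=1}^n v_jv_j^T$. Then $(v_j)_i^2\le nP_{ii}\le a_i^2$, so $a\pm v_j\ge 0$, and

$$
aa^T+P=\frac1{2n}\sum_{j=1}^n\Big[(a+v_j)(a+v_j)^T+(a-v_j)(a-v_j)^T\Big]\in\mathcal C^*. \qquad\square \tag{2.1}
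$$

## 3. The interior of the completely positive cone

We begin with the sufficient condition. Lemma 2.1 handles only semidefinite perturbations, but in a cone this is enough, because a small multiple of the matrix itself is such a perturbation.

**Theorem 3.1.** *If $X=aa^T+BB^T\succ 0$ with $a>0$ and $B\ge 0$, then $X\in\operatorname{int}(\mathcal C^*)$.*

*Proof.* The set

$$
\mathcal O:=\{P\in\mathcal S\mid P\succ 0,\ nP_{ii}<a_i^2\text{ for all } i\}
$$

is open, and $X+\mathcal O\subseteq\mathcal C^*$ by Lemma 2.1. As $X\succ0$ and $a>0$, we have $tX\in\mathcal O$ for some small $t>0$. Hence $(1+t)^{-1}(X+\mathcal O)$ is an open subset of $\mathcal C^*$ containing $X$. $\square$

For the necessary condition, we pull the interior point back along a congruence by a positive matrix close to $I$.

**Theorem 3.2.** *If $X\in\operatorname{int}(\mathcal C^*)$, then $X=AA^T$ for some $A>0$ of rank $n$.*

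*Proof.* For $\varepsilon>0$, the matrix $T:=I+\varepsilon J$ is symmetric, nonsingular and entrywise positive. As $\varepsilon\to0$, the symmetric matrix $T^{-1}XT^{-1}-\varepsilon I$ tends to $X$. So for some $\varepsilon>0$ it equals $BB^T$ with $B\ge0$, and we may delete any zero columns of $B$. Then

$$
X=T(\varepsilon I+BB^T)T=AA^T,\qquad A:=[\sqrt\varepsilon\,T\mid TB].
$$

Every column of $A$ is positive, and the first block has rank $n$. $\square$

These two theorems give all three characterisations.

**Theorem 3.3** (Dür and Still [5]; Dickinson [4]). *We have*

$$
\operatorname{int}(\mathcal C^*)=\mathcal M_1=\mathcal M_2=\mathcal M_3 .
$$

*Proof.* We show that

$$
\operatorname{int}(\mathcal C^*)\subseteq\mathcal M_1\subseteq\mathcal M_2\subseteq\mathcal M_3\subseteq\operatorname{int}(\mathcal C^*).
$$

The first inclusion is Theorem 3.2. For the second, move $n$ independent columns to the front. The third is immediate. The last is Theorem 3.1, since $\operatorname{rank}A=n$ gives $AA^T\succ0$. $\square$

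If $a_1,\dots,a_m$ are the columns of $A$, then $AA^T=\sum_k a_ka_k^T$, and $\operatorname{rank}A=n$ says that these vectors span $\mathbb R^n$. Theorem 3.3 therefore also contains the rank-one forms of the characterisations stated in [4].

The proof of Theorem 3.1 also gives an explicit neighbourhood. For $X$ and $a$ as in that theorem, let $\lambda$ be the smallest eigenvalue of $X$ and let $\tau:=\min_i a_i^2/(nX_{ii})$. Then, in the spectral norm,

$$
E\in\mathcal S,\quad \|E\|\le\frac{\tau\lambda}{2+\tau}\quad\Longrightarrow\quad X+E\in\mathcal C^*. \tag{3.1}
$$

Indeed, put $t=\tau/2$ and $P=tX+(1+t)E$. Since $(1+t)\|E\|\le t\lambda$, we have $0\preceq P\preceq\tau X$, and so $nP_{ii}\le a_i^2$. Thus (2.1) gives a nonnegative factorisation of $(1+t)(X+E)=(aa^T+P)+BB^T$.

We finish by applying both constructions to the matrix from the last example in [4],

$$
X=\begin{pmatrix}18&9&9\\9&18&9\\9&9&18\end{pmatrix}=aa^T+9I,\qquad a=\begin{pmatrix}3\\3\\3\end{pmatrix}.
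$$

Here $\tau=1/6$ and $\lambda=9$, so by (3.1) every symmetric matrix within spectral distance $9/13$ of $X$ is completely positive. In Theorem 3.2 we may take $\varepsilon=1/3$, for which $T^{-1}XT^{-1}=9I$. The two blocks of $A$ are then multiples of $T$, and merging them recovers the positive factor given in [4]:

$$
X=(3T)(3T)^T,\qquad 3T=\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix}.
$$
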